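\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rs}{\mathcal{R}^*_n}
\newcommand{\pF}{\hat p^{\,\mathsf F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf How Much Covariate Shift Can Empirical Bayes Prediction Absorb? Sharp Regret in Large Imbalanced Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax Kullback--Leibler (KL) regret of unit-wise empirical Bayes predictive densities in linear mixed models when the future covariates of the random effects grow with the number $n$ of units. The past design, however imbalanced, enters through a single number $\Omega_n\asymp\sqrt{\log n}$. For future covariates of size $v_n\to\infty$ the regret is $\Psi(\Omega_n/v_n)+o(1)$, where $\Psi$ is a universal function. It vanishes if and only if $v_n=o(\sqrt{\log n})$. Below this threshold it equals $\exp\{-(\frac{2\pi}{\pi+4}+o(1))\Omega_n^2/v_n^2\}$. Above it, it equals $\log(v_n/\Omega_n)+\frac12\log(2\pi/e)+o(1)$.

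At the threshold we find the local minimax regret in closed form. Around any bounded, continuous, positive prior density with heavier than Gaussian tails, it is the entropy deficit of a wrapped normal distribution. One plug-in prior, a Fej\'er-kernel deconvolution estimate that ignores the future design, attains this value and is also minimax above the threshold. Randomly shifted lattice priors are least favourable in these two problems, but not in the global problem below the threshold.
\end{abstract}

\section{Introduction}
Empirical Bayes (EB) prediction in a linear mixed model (LMM) learns the distribution of the random effects from all units and uses it to predict each of them. When the covariate multiplying a random effect is larger in the future than in the past, the future response depends on finer features of this distribution than the past responses do.

\citet{SMY} study this problem under KL loss. Starting from the representation of predictive risk in \citet{GLX}, they estimate the risk for one unit by reusing other units whose past precision is at least its combined past and future precision. Their oracle inequality assumes bounded covariates. Once the future covariates exceed all past ones, replicates included, there is no unit to reuse and their procedure reverts to the uniform prior.

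This leaves a natural question. How large a shift can \emph{any} EB method absorb, and what is the unavoidable loss beyond that point? We answer it with sharp constants.

\subsection{Predictive Set-up: LMM with Unbounded Covariate Shift}
For units $i=1,\dots,n$, the past and future responses are
\[
y_{ik}=\bm x_{ik}'\bm\beta+u_{ik}\gamma_i+\sigma\epsilon_{ik}\quad(k\le K_i),\qquad
\tilde y_{ik}=\tilde{\bm x}_{ik}'\bm\beta+v_{ik}\gamma_i+\sigma\tilde\epsilon_{ik}\quad(k\le\tilde K_i).
\]
The errors are independent standard normal, and the $\gamma_i$ are i.i.d.\ from an unknown $G$. The covariates are fixed and may depend on $n$. We take $\bm\beta$ and $\sigma$ as known and normalize to $\bm\beta=0$, $\sigma=1$. Write $\bm Y_i$, $\tilde{\bm Y}_i$ for the responses of unit $i$ and $\bm Y$ for all past data. Put
\[
u_i^2=\sum_ku_{ik}^2,\qquad v_i^2=\sum_kv_{ik}^2,\qquad w_i^2=u_i^2+v_i^2 .
\]
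Let $\phi_t$ be the $N(0,t^2)$ density. The least squares estimate $Z_i$ of $\gamma_i$ from $\bm Y_i$ has density $G*\phi_{1/u_i}$. The least squares estimate $W_i$ from $(\bm Y_i,\tilde{\bm Y}_i)$, which is not observed, has density $G*\phi_{1/w_i}$. We assume the following throughout.

\medskip
\noindent\textbf{A1.} $0<u_*\le u_i\le u^*<\infty$ for all $i$ and $n$.

\noindent\textbf{A2.} $G$ belongs to $\mathcal G=\{G:\int\gamma^4\,dG\le M\}$, for a fixed $M>0$.

\noindent\textbf{A3.} $\max_iv_i\le n^A$ for a fixed $A$.

\subsection{Empirical Bayes Regret}
A predictive density is \emph{unit-wise} if it has the form $\hat p=\prod_i\hat p_i(\tilde{\bm Y}_i\mid\bm Y)$. Each factor may use all past data and both designs. Every rule that plugs an estimated prior into Bayes' formula is unit-wise, including that of \citet{SMY}. Let $p_G$ be the Bayes predictive density under $G$, and define
\begin{equation}\label{eq:regret}
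\Reg_n(G,\hat p)=\frac1n\sum_{i=1}^n\ex_G\log\frac{p_G(\tilde{\bm Y}_i\mid\bm Y_i)}{\hat p_i(\tilde{\bm Y}_i\mid\bm Y)},
\qquad
\Rs=\inf_{\hat p}\sup_{G\in\mathcal G}\Reg_n(G,\hat p).
\end{equation}
This is the excess of the predictive KL risk over the Bayes risk, per unit. All infima are over unit-wise rules.

\subsection{Our Contributions}
(a) Predictive risk is known to depend strongly on the ratio of future to past precision; see \citet{MJ} for sparse sequence models. That ratio is bounded in \citet{SMY}. We let it diverge and identify $\Rs$ up to $o(1)$, for every past design satisfying A1 (Theorem~\ref{thm:global}).

(b) The frequency cut-off $\sqrt{\log n}$ is classical in Gaussian deconvolution \citep{CH,Fan}, and \citet{DM} give the rates for heteroscedastic errors. Sharp constants are known for quadratic loss over smoothness classes \citep{Efr,BT}. The closest recent work is \citet{KS}, who obtain optimal polynomial exponents for estimating $G*\phi_t$ and the associated posterior with $t$ fixed. Our problem corresponds to $t\to0$ under KL loss. The least favourable alternatives are then not small perturbations, and the positivity of $G$ determines the constants. We obtain the additive constant $\frac12\log(2\pi/e)$ and the exponent $2\pi/(\pi+4)$ (Theorem~\ref{thm:psi}).

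(c) In the critical regime we compute the local minimax regret exactly, for arbitrary unequal future covariates (Theorem~\ref{thm:local}).

(d) \citet{SMY} report that $g$-modeling can be substantially suboptimal under covariate shift. Over the nonparametric class $\mathcal G$ we construct one $g$-modeling rule whose prior does not depend on the future design. It is locally minimax up to and at the threshold, and globally minimax beyond it, in both cases up to $o(1)$.

\subsection{Organization of the paper}
Section~\ref{sec:est} defines the predictor. Section~\ref{sec:theory} states the results, Section~\ref{sec:ex} evaluates them for three designs, and Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\section{Proposed EB Predictive Density Estimator}\label{sec:est}
Let $\chi_G$ be the characteristic function of $G$. Define the \emph{resolution} $\Omega=\Omega_n>0$ of the past design by
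\[
N_n(\Omega_n)=1,\qquad\text{where}\quad N_n(\omega)=\sum_{j=1}^ne^{-\omega^2/u_j^2}.
\]
By A1, $u_*\sqrt{\log n}\le\Omega\le u^*\sqrt{\log n}$. Put $\omega_n=\Omega_n-1$. Comparing the sums term by term shows that for each $\varepsilon\in(0,1)$ there is $c>0$ such that, for large $n$,
\begin{equation}\label{eq:N}
N_n((1-\varepsilon)\Omega)\ge n^{c},\qquad N_n(\omega_n)\ge e^{c\Omega},\qquad N_n((1+\varepsilon)\Omega)\le n^{-c}.
\end{equation}
We use the leave-one-out form of the estimator of \citet{DM},
\begin{equation}\label{eq:chi}
\hat\chi_i(\omega)=\frac{\sum_{j\ne i}e^{\ii\omega Z_j-\omega^2/(2u_j^2)}}{\sum_{j\ne i}e^{-\omega^2/u_j^2}},
\qquad
\ex|\hat\chi_i(\omega)-\chi_G(\omega)|^2\le\frac1{N_n(\omega)-1}\quad(|\omega|<\Omega).
\end{equation}
The bound holds because $\hat\chi_i$ is unbiased and $|e^{\ii\omega Z_j}|=1$.

Let $F(x)=(2\pi)^{-1}\{\sin(x/2)/(x/2)\}^2$ be the Fej\'er density, whose characteristic function is $(1-|\omega|)_+$, and let $F_a(x)=aF(ax)$. Set
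\begin{align*}
\hat f_i(x)&=\frac1{2\pi}\int_{-\omega_n}^{\omega_n}\Big(1-\frac{|\omega|}{\omega_n}\Big)\hat\chi_i(\omega)e^{-\ii\omega x}\,d\omega,\\
\hat g_i(x)&\propto\hat f_i(x)_+\mathbf 1\{|x|\le\Omega^5\}+\min\{\Omega^{-8},\Omega^2x^{-2}\}.
\end{align*}
The last term has mass $4\Omega^{-3}$ and keeps the prior positive. The proposed predictor is
\[
\pF=\prod_{i=1}^np_{\hat g_i}(\tilde{\bm Y}_i\mid\bm Y_i).
\]
With $D$ denoting KL divergence, put
\[
J_n(G,s)=D\big(G*\phi_{s/\omega_n}\,\big\|\,G*F_{\omega_n}*\phi_{s/\omega_n}\big),\qquad\bar\psi(s)=D(\phi_s\,\|\,F*\phi_s).
\]
By data processing, $J_n(G,s)$ is nonincreasing in $s$ and is at most $\bar\psi(s)$.

\begin{lemma}\label{lem:fejer}
Uniformly over $G\in\mathcal G$, we have $\Reg_n(G,\pF)\le n^{-1}\sum_iJ_n(G,\omega_n/w_i)+o(1)$.
\end{lemma}

\section{Theory}\label{sec:theory}
Call a set of probability measures on $\mathbb R$ a \emph{band class} if their characteristic functions coincide on $[-1,1]$. Define
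\begin{equation}\label{eq:Psi}
\Psi(s)=\sup_{\mathcal C}\,\inf_q\,\sup_{G\in\mathcal C}D(G*\phi_s\,\|\,q),
\end{equation}
where $\mathcal C$ ranges over band classes and $q$ over densities. Define also
\[
\theta_s(x)=2\pi\sum_{j\in\mathbb Z}\phi_s(x-2\pi j)=1+2\sum_{j\ge1}e^{-j^2s^2/2}\cos jx,\qquad
\psi(s)=\frac1{2\pi}\int_0^{2\pi}\theta_s\log\theta_s .
\]
Thus $\psi(s)$ is the amount by which the entropy of $N(0,s^2)$ modulo $2\pi$ falls short of that of the uniform law. It is positive and continuous. Finally, let
\[
\kappa=\frac{2\pi}{\pi+4}=0.8798\ldots
\]

\begin{theorem}\label{thm:global}
Assume A1--A3, and let all the $v_i$ have a common value $v_n\to\infty$. Then
\[
\Rs=\Psi(\Omega_n/v_n)+o(1).
\]
In particular, $\Rs\to0$ if and only if $v_n=o(\sqrt{\log n})$. Moreover:
\begin{enumerate}
\item[(i)] if $v_n/\Omega_n\to0$, then $\log\Rs=-(\kappa+o(1))\,\Omega_n^2/v_n^2$;
\item[(ii)] if $v_n/\Omega_n\to\infty$, then $\Rs=\log(v_n/\Omega_n)+\frac12\log(2\pi/e)+o(1)$.
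\end{enumerate}
The maximal regret of $\pF$ over $\mathcal G$ tends to zero in case (i), and is $\Rs+o(1)$ in case (ii).
\end{theorem}

None of these expressions depends on $M$. The constants come from the following description of $\Psi$.

\begin{theorem}\label{thm:psi}
\begin{enumerate}
\item[(i)] We have $\psi\le\Psi\le\bar\psi<\infty$, and $0\le\Psi(s)-\Psi(t)\le\log(t/s)$ for $s<t$.
\item[(ii)] As $s\to0$, each of $\psi(s),\Psi(s),\bar\psi(s)$ equals $\log(1/s)+\frac12\log(2\pi/e)+O(s^2)$.
\item[(iii)] As $s\to\infty$, $\log\Psi(s)=-\kappa s^2+O(\log s)$, whereas $\psi(s)\sim e^{-s^2}$. Also $\bar\psi(s)\to0$.
\end{enumerate}
\end{theorem}

A calculation in $L^2$ would suggest the exponent $1$ in (iii). The smaller exponent $\kappa$ comes from priors that have almost no mass on an interval, where small errors are expensive in KL loss. Near a regular prior this effect disappears, and we obtain a closed form throughout the critical regime.

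\medskip
\noindent\textbf{A4.} The density $g_0$ is bounded, continuous and positive, $\int\gamma^4g_0<M$, and $\gamma^{-2}\log g_0(\gamma)\to0$ as $|\gamma|\to\infty$.

\medskip
Laplace and Student densities with fourth moment below $M$ satisfy A4. Let $P_G$ be the law of the whole sample $\bm Y$. For fixed $\rho>0$, let
\[
\mathcal N_n=\{G\in\mathcal G:\ D(P_G\,\|\,P_{g_0})\le\rho\}.
\]
These are priors that the data cannot reliably distinguish from $g_0$.

\begin{theorem}\label{thm:local}
Assume A1--A4 and $\max_iv_i=O(\Omega_n)$. Then
\[
\inf_{\hat p}\sup_{G\in\mathcal N_n}\Reg_n(G,\hat p)=\frac1n\sum_{i=1}^n\psi\Big(\frac{\Omega_n}{w_i}\Big)+o(1).
\]
The predictor $\pF$, which does not depend on $g_0$, $\rho$ or $M$, attains this value.
\end{theorem}

\subsection{Proof Overview}
By \eqref{eq:N}, the data determine $\chi_G$ to polynomial accuracy just below the frequency $\Omega$ and carry almost no information just above it. We show that prediction therefore reduces to the deterministic game \eqref{eq:Psi}. The exponent $\kappa$ is a saddle value of a Poisson integral. Its two bounds use an outer function and an entire multiplier, in the style of Beurling--Malliavin theory \citep{Koo}.

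For Theorem~\ref{thm:local}, we magnify a prior in $\mathcal N_n$ by the factor $\Omega$. The limit is a positive measure with the same low frequencies as Lebesgue measure. Among such measures, the lattice stays furthest from uniform under the heat flow.

\begin{proposition}\label{prop:lattice}
Let $\nu$ be a nonnegative measure of mass $2\pi m$ on $\mathbb T=\mathbb R/2\pi m\mathbb Z$, with $\int e^{\ii jx/m}d\nu=0$ for $0<|j|<m$. Then, for all $s>0$ and all continuous convex $\Phi$ on $[0,\infty)$,
\[
\int_{\mathbb T}\Phi(\nu*\phi_s)\le\int_{\mathbb T}\Phi(\theta_s).
\]
\end{proposition}

This is a one-sided version of the rearrangement inequalities for variation diminishing kernels in approximation theory \citep{Pin,Bab}. Its proof, given in full, follows the classical comparison and rearrangement method \citep{Hor,Kor}. We claim no novelty for that method.

\section{Examples}\label{sec:ex}
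\textbf{Case A: no replicates.} If $u_i\equiv1$, then $\Omega_n=\sqrt{\log n}$. For $v_n=(\log n)^{1/4}$ the minimax regret is $\exp\{-(\kappa+o(1))\sqrt{\log n}\}$, although no unit is precise enough to be reused. The uniform-prior rule has maximal regret $\log w_i$, attained at a point mass. For $v_n\gg\sqrt{\log n}$, the largest possible reduction of this maximum is therefore
\[
\tfrac12\log\log n-\tfrac12\log(2\pi/e)+o(1).
\]

\textbf{Case B: sparse replication.} Let $u_{ik}\equiv1$. Suppose a fraction $\eta_n=n^{-q}$ of the units, $0\le q\le1$, has $K\ge2$ observations and the rest have one. Then $\Omega_n^2=\max\{1,K(1-q)\}\log n+O(1)$. Under a severe shift, replication lowers the minimax regret by
\[
\tfrac12\log\max\{1,K(1-q)\}+o(1).
\]
Replicating at most $n^{1/K}$ units has no asymptotic effect.

\textbf{Case C: a random critical shift.} In Case A let $v_i=V_i\sqrt{\log n}$, with $V_i$ i.i.d., positive and bounded. Conditionally on the design, the local minimax regret converges almost surely to $\ex\,\psi(1/V_1)$. For $V=1/2$, $1$ and $2$, the values of $\psi(1/V)$ are about $0.02$, $0.42$ and $1.11$.

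\section{Discussion}\label{sec:disc}
EB prediction tolerates unbounded covariate shift without replicates, up to the resolution $\Omega_n$ of the past design. Well beyond it, each doubling of the future covariates adds $\log2$ to the regret.

The results have three limitations. First, we have a closed form for the global limit $\Psi(s)$ only asymptotically, as $s\to0$ and $s\to\infty$. Theorem~\ref{thm:psi} gives $\Psi(s)>\psi(s)$ for large $s$, and we do not know whether equality holds for all small $s$. Second, the upper bounds assume that $\bm\beta$ and $\sigma$ are known; the lower bounds hold a fortiori when they are not. Third, a density that does not factor over units can learn about $G$ from the future responses themselves. Our lower bounds apply to its unit marginals and not to its joint loss.

\section{Appendix}
Below, $n$ is large and $c,C$ are positive constants that may change from line to line. They may depend on the quantities fixed in A1--A4 and on a small fixed $\varepsilon$. The variables $\xi,\xi'$ are standard normal and independent of everything else, and $h_2$ is the binary entropy. The \emph{spectrum} of a function is the support of its Fourier transform. Positive Schwartz densities with spectrum in $[-\varepsilon,\varepsilon]$ exist: convolve $\phi_1$ with the normalized square of a real Schwartz function with spectrum in $[-\varepsilon/2,\varepsilon/2]$.

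For any family of laws on $\mathbb R$, $\inf_Q\sup_PD(P\|Q)$ is the supremum, over priors on the family, of the mutual information between the index and the observation \citep{Kem,Hau}. After rescaling, this gives
\begin{equation}\label{eq:cap}
\Psi(at)=\sup I(B;X+t\xi),
\end{equation}
where the supremum is over pairs $(B,X)$ such that the conditional characteristic functions of $X$ given $B$ coincide on $[-a,a]$. Quantizing $B$ preserves this property, so $B$ may be taken finite-valued.

\subsection{Proof of Theorem~\ref{thm:psi}}
\textbf{Step 1: parts (i) and (ii).}
The density $G*F*\phi_s$ is the same for all $G$ in a band class. Taking it as $q$ gives $\Psi\le\bar\psi$. Since $F$ is even, $F*\phi_s(x)=\phi_s(x)\int F(y)e^{-y^2/(2s^2)}\cosh(xy/s^2)\,dy$. Hence
\begin{equation}\label{eq:ratio}
\phi_s\le C_s\,F*\phi_s,\qquad C_s^{-1}=\int F(y)e^{-y^2/(2s^2)}dy .
\end{equation}
So $\bar\psi(s)\le\log C_s$, which is finite and tends to zero as $s\to\infty$.

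Let $X$ have a Schwartz density $k$ with spectrum in $[-\varepsilon,\varepsilon]$, and let $B=X\bmod2\pi$. By Poisson summation, $B$ is uniform and $\ex(e^{\ii\omega X}\mid B)=\sum_l\chi_k(\omega+l)e^{-\ii lB}$. For $|\omega|\le1-\varepsilon$ this does not depend on $B$. Thus
\[
\Psi((1-\varepsilon)s)\ge I(B;X+s\xi)\ge I(B;(B+s\xi)\bmod2\pi)=\psi(s).
\]

For $s<t$ put $U=X+s\xi$ and $V=U+\sqrt{t^2-s^2}\,\xi'$. Then $I(B;U)=I(B;V)+I(B;U\mid V)$. The differential entropy of $U$ given $V$ is at most that of $U-V\sim N(0,t^2-s^2)$. Given $(V,X,B)$, the variable $U$ is normal with variance $s^2(t^2-s^2)/t^2$. Therefore $I(B;U\mid V)\le\log(t/s)$, which proves the two-sided bound in (i). In particular $\Psi$ is continuous, and $\varepsilon\to0$ gives $\Psi\ge\psi$.

Since $\theta_s\ge2\pi\phi_s$, we have $\psi(s)=\ex\log\theta_s(s\xi)\ge\log2\pi-\frac12\log(2\pi es^2)$. By Jensen's inequality,
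\[
\bar\psi(s)\le-\tfrac12\log(2\pi es^2)-\ex\log F(\sqrt2s\xi).
\]
The function $-\log(2\pi F(x))$ is $O(x^2)$ on $[-\pi,\pi]$, and its integral over $[x,x+1]$ is $O(\log(2+|x|))$. So $-\ex\log F(\sqrt2s\xi)=\log2\pi+O(s^2)$, and (ii) follows. Expanding $\theta_s\log\theta_s$ about $1$ gives $\psi(s)\sim e^{-s^2}$ as $s\to\infty$.

\medskip\noindent\textbf{Step 2: a saddle point.}
Put $R=s^2$. Rescale so that the band is $[-R,R]$ and the smoothing kernel is proportional to $e^{-Rx^2/2}$. For $0\le d\le4/3$ let $r_d(x)=(d^2-x^2)_+/2$, and let $P_d$ be its Poisson extension to both half-planes. Direct integration gives, for $y>0$,
\[
P_d(\ii y)=\pi^{-1}\{(d^2+y^2)\arctan(d/y)-dy\}.
\]
Let $h(d,y)=y^2/2-y-P_d(\ii y)$. The derivative of $d^2/2+2h(d,\kappa)$ in $d$ is $d\{1-\frac4\pi\arctan(d/\kappa)\}$, so the maximum is at $d=\kappa$. Using $\kappa(\frac12+\frac2\pi)=1$, we find
\begin{equation}\label{eq:saddle}
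\frac{d^2}2+2h(d,\kappa)\le\frac{\kappa^2}2+2h(\kappa,\kappa)=-\kappa,\qquad\partial_yh(\kappa,\kappa)=0 .
\end{equation}
As a distribution, $r_d''\ge-\mathbf 1_{[-d,d]}$. So the even function $x\mapsto x^2/2+P_d(x+\ii\kappa)$ has second derivative at least $1-\frac2\pi\arctan(d/\kappa)\ge c$. Hence
\begin{equation}\label{eq:convex}
x^2/2+P_d(x+\ii\kappa)\ge P_d(\ii\kappa)+cx^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: the lower bound in (iii).}
Let $Q$ be analytic in the upper half-plane, real on the imaginary axis, with $\re Q=P_\kappa$. It is continuous up to the real line. Define the signed measure
\[
\Delta(dx)=\re\big\{(1-\ii x)^{-6}e^{R(\ii x-Q(x))}\big\}\,dx .
\]
The function $(1-\ii z)^{-6}e^{-RQ(z)}$ is in the Hardy space $H^1$, so the Fourier transform of $\Delta$ vanishes on $[-R,R]$. The density of $|\Delta|$ is at most $(1+x^2)^{-3}e^{-Rr_\kappa(x)}$. Put $\lambda=R^{-5}$ and
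\begin{equation}\label{eq:pair}
G_\pm=\lambda(|\Delta|\pm\Delta)+\big(1-\lambda|\Delta|(\mathbb R)\big)\delta_1 .
\end{equation}
These are probability measures whose characteristic functions agree on $[-R,R]$. Their fourth moments about $1$ are $O(R^{-5})$. Let $p_\pm$ be their smoothed densities.

Let $|x|\le1/R$, and put $\Theta(z)=\ii z-Q(z)-z^2/2$. Moving the contour gives
\[
\int e^{-R(t-x)^2/2}\Delta(dt)=\re\int_{\im z=\kappa}(1-\ii z)^{-6}e^{Rxz-Rx^2/2}e^{R\Theta(z)}dz .
\]
By Step 2, $\Theta(\ii\kappa)=h(\kappa,\kappa)$, $\Theta'(\ii\kappa)=0$, $\Theta''(\ii\kappa)$ is real and negative, and $\re\Theta(t+\ii\kappa)\le h(\kappa,\kappa)-ct^2$. By Laplace's method the right side is $cR^{-1/2}e^{Rh(\kappa,\kappa)}\{\cos(\kappa Rx)+o(1)\}$, uniformly in $|x|\le 1/R$. Hence $p_+(x)-p_-(x)\ge c\lambda e^{Rh(\kappa,\kappa)}$.

On the other hand, $r_\kappa(t)+t^2/2=\max(\kappa^2,t^2)/2$ and $\kappa<1$. So $p_+(x)+p_-(x)\le C\sqrt Re^{-R\kappa^2/2}$ for the same $x$. Let $B$ be a uniform sign and $X\sim G_B$. Then, by \eqref{eq:saddle},
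\begin{equation}\label{eq:pairinfo}
I(B;X+R^{-1/2}\xi)\ge\frac14\int\frac{(p_+-p_-)^2}{p_++p_-}\ge R^{-C}e^{-\kappa R}.
\end{equation}
By \eqref{eq:cap}, this is a lower bound for $\Psi(s)$.

\medskip\noindent\textbf{Step 4: an entire multiplier.}
The normal derivative of $P_d$ on the real line is
\[
\partial_yP_d(x+\ii0)=-\frac{2d}\pi+\frac x\pi\log\Big|\frac{d+x}{d-x}\Big|\ge-\frac8{3\pi}>-1 .
\]
So $U(z)=(R-4)|\im z|+RP_d(z)$ is subharmonic on $\mathbb C$ for large $R$, uniformly in $d\le 4/3$.

We use the one-variable case of the extension theorem of \citet{Ohs}: if $U$ is subharmonic on $\mathbb C$ and finite at $z_0$, there is an entire $S_0$ with
\[
S_0(z_0)=e^{U(z_0)},\qquad\int_{\mathbb C}|S_0|^2e^{-2U}(1+|z-z_0|^2)^{-2}\le C_0,
\]
where $C_0$ is an absolute constant. The functions $P_d$ are uniformly $\frac12$-H\"older, so $U$ varies by $O(1)$ on discs of radius $R^{-2}$. The sub-mean-value inequality then gives $|S_0(z)|\le CR^2(1+|z-z_0|^2)e^{U(z)}$.

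Take $|\im z_0|=\kappa$ and $S(z)=S_0(z)(\sin z/z)^4$. Then $S$ has exponential type at most $R$, and for real $x$,
\begin{equation}\label{eq:mult}
\frac{|S(x)|}{|S(z_0)|}\le CR^2(1+|z_0|)^6e^{-R\kappa-RP_d(z_0)}\,\frac{e^{Rr_d(x)}}{1+x^2}.
\end{equation}

\medskip\noindent\textbf{Step 5: the upper bound in (iii).}
Let $\chi_G=\chi_{G'}$ on $[-R,R]$, with $\Delta=G-G'\ne0$. The entire function $(S(x)-S(z_0))/(x-z_0)$ has type at most $R$ and is square integrable on $\mathbb R$. By the Paley--Wiener theorem and Fubini, its integral against $\Delta$ is zero. That is,
\[
\int\frac{\Delta(dx)}{x-z_0}=\int\frac{S(x)}{S(z_0)}\frac{\Delta(dx)}{x-z_0}.
\]
Put
\[
T=\int e^{-Rx^2/2}d\Delta,\qquad\mu=\int e^{-Rx^2/2}d|\Delta|,\qquad a=\int\frac{d|\Delta|}{1+x^2},
\]
so that $|T|\le\mu\le a$. Represent $e^{-Rx^2/2}$ by Cauchy's formula on the lines $|\im z_0|=\kappa$. Apply the last identity, \eqref{eq:mult}, \eqref{eq:convex} and the bound $e^{Rr_d(x)}\le1+e^{R(d^2-x^2)/2}$. For every $d\le4/3$ this gives
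\[
|T|\le CR^2e^{Rh(d,\kappa)}\big(a+e^{Rd^2/2}\mu\big).
\]
Now define $d\ge0$ by $\mu=ae^{-Rd^2/2}$. If $d\le4/3$, then \eqref{eq:saddle} yields $T^2\le CR^4e^{-\kappa R}a\mu$. If $d>4/3$, the same bound follows from $T^2\le\mu^2$, because $8/9>\kappa$.

Apply this to all translates of $\Delta$ and integrate over the translation; the integral of $a$ is at most $2\pi$. The smoothed densities $p,p'$ of $G,G'$ thus satisfy
\[
\int(\sqrt p-\sqrt{p'})^2\le\int\frac{(p-p')^2}{p+p'}\le CR^5e^{-\kappa R}=:\eta .
\]
Fix $G'$ in the class and take $q=(1-\eta)p'+\eta\,p'*F_R$. Since $p'*F_R=p*F_R$, \eqref{eq:ratio} gives $p/q\le C/\eta$. By convexity, $\int(\sqrt p-\sqrt q)^2\le3\eta$. Finally, $t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$ for $t\ge0$. So $D(p\|q)\le CR^6e^{-\kappa R}$ for every $G$ in the class. \qed

\subsection{Two reductions and the proof of Lemma~\ref{lem:fejer}}
\begin{lemma}\label{lem:red}
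(a) Let $\hat q_i$ be a positive density computed from the units $j\ne i$. There is a $\hat p_i$ for which the $i$th summand in \eqref{eq:regret} is at most $\ex D(G*\phi_{1/w_i}\|\hat q_i)$. If $\hat q_i=\hat g*\phi_{1/w_i}$, one can take $\hat p_i=p_{\hat g}$.

(b) If the prior is $G_B$ for a random index $B$, then every unit-wise $\hat p$ satisfies
\[
\ex\,\Reg_n(G_B,\hat p)\ge n^{-1}\sum_iI(B;W_i)-I(B;\bm Y).
\]
\end{lemma}

\begin{proof}
(a) By sufficiency, as in \citet{GLX}, the joint density of $(\bm Y_i,\tilde{\bm Y}_i)$ is $(G*\phi_{1/w_i})(W_i)$ times a factor free of $G$. Replace $G*\phi_{1/w_i}$ by $\hat q_i$ and condition on $\bm Y_i$. By the chain rule, the conditional divergence is at most the joint one, which is $D(G*\phi_{1/w_i}\|\hat q_i)$.

(b) The average of the $i$th summand is minimized by the posterior predictive density. The minimum is $I(B;\tilde{\bm Y}_i\mid\bm Y)=I(B;\bm Y,\tilde{\bm Y}_i)-I(B;\bm Y)$, and $W_i$ is a function of $(\bm Y,\tilde{\bm Y}_i)$.
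\end{proof}

We record two bounds, valid for all $G\in\mathcal G$. Since $1+x^2\le2(1+\gamma^2)(1+(x-\gamma)^2)$,
\begin{equation}\label{eq:tail}
\int\frac{G(d\gamma)}{1+(x-\gamma)^2}\le\frac C{1+x^2}.
\end{equation}
Since $G*\phi_{1/w_i}\le w_i\le n^C$ and $\ex W_i^2\le C$,
\begin{equation}\label{eq:crude}
D(G*\phi_{1/w_i}\|q)=O(\log n)\quad\text{whenever }q(x)\ge n^{-C}(1+x^2)^{-1}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:fejer}]
Let $f=G*F_{\omega_n}$. By \eqref{eq:N} and \eqref{eq:chi}, $\ex\|\hat f_i-f\|_\infty\le e^{-c\Omega}$. So the event $\|\hat f_i-f\|_\infty\le\Omega^{-8}$ fails with probability $o(1/\log n)$.

By \eqref{eq:tail}, $f(x)\le C\Omega/(1+x^2)\le\Omega^2x^{-2}$. On the event, the unnormalized $\hat g_i$ therefore dominates $f$ and has mass at most $1+6\Omega^{-3}$. Hence
\[
D(G*\phi_{1/w_i}\|\hat g_i*\phi_{1/w_i})\le J_n(G,\omega_n/w_i)+6\Omega^{-3}.
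\]
We always have $\|\hat f_i\|_\infty\le\Omega e^{\Omega^2/(2u_*^2)}\le n^C$, so \eqref{eq:crude} applies to $\hat g_i*\phi_{1/w_i}$ off the event. Lemma~\ref{lem:red}(a) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}
By Theorem~\ref{thm:psi}(i) and A3, every value of $\Psi$ below is $O(\log n)$.

\medskip\noindent\textbf{Step 1: the upper bound.} We show that
\begin{equation}\label{eq:upper}
\Rs\le\max_i\Psi\big((1-2\varepsilon)\Omega/w_i\big)+n^{-c}.
\end{equation}
Let $a=(1-\varepsilon)\Omega$, and let $\|\cdot\|$ be the norm of $L^2[-a,a]$. By \eqref{eq:N} and \eqref{eq:chi}, $\ex\|\hat\chi_i-\chi_G\|^2\le\delta^3$ for some $\delta=n^{-c}$. The functions $\chi_G$, $G\in\mathcal G$, are equicontinuous, so $\mathcal G$ has a finite $\delta$-net for this norm. Let $\tilde G$ be a net point nearest to $\hat\chi_i$. With probability at least $1-\delta$,
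\begin{equation}\label{eq:close}
\|\chi_G-\chi_{\tilde G}\|\le3\delta .
\end{equation}

We next turn approximate agreement into exact agreement. Fix $\tilde G$ and consider all $G\in\mathcal G$ satisfying \eqref{eq:close}. Let $k(x)=\{\cos((a-1)x)-\cos ax\}/(\pi x^2)$. Its Fourier transform is the trapezoid equal to $1$ on $[-(a-1),a-1]$ and $0$ outside $[-a,a]$. Put $r=(G-\tilde G)*k$. By Fourier inversion and \eqref{eq:tail},
\[
|r(x)|\le b(x):=C\Omega\min\{\delta,(1+x^2)^{-1}\},\qquad\eta:=\int b\le C\Omega\sqrt\delta .
\]
So $G^\circ=(G+b-r)/(1+\eta)$ is a probability measure. On $[-(a-1),a-1]$ its characteristic function is that of $(\tilde G+b)/(1+\eta)$, whatever $G$ is. By \eqref{eq:Psi}, there is one density $q^\circ$ with
\[
D(G^\circ*\phi_{1/w_i}\|q^\circ)\le\Psi((a-1)/w_i)+\delta\quad\text{for all these }G.
\]
The measure $G^\circ$ is a mixture in which $G$ has weight $1-\lambda=1/(1+\eta)$. For any densities,
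\[
(1-\lambda)D(p_1\|q)+\lambda D(p_2\|q)\le D((1-\lambda)p_1+\lambda p_2\|q)+h_2(\lambda).
\]
Hence $D(G*\phi_{1/w_i}\|q^\circ)\le\Psi((a-1)/w_i)+n^{-c}$.

Take $\hat q_i=(1-\delta)q^\circ+\delta/\{\pi(1+x^2)\}$, and use \eqref{eq:crude} when \eqref{eq:close} fails. Lemma~\ref{lem:red}(a) gives \eqref{eq:upper}.

\medskip\noindent\textbf{Step 2: embedding a band class.}
Put $w=\min_iw_i$. Let $B$ be finite-valued. Suppose that the conditional laws $G_b$ of $X$ given $B=b$ have fourth moments at most $M/2$, and that their characteristic functions agree for $|\omega|\le(1+\varepsilon)\Omega$. We show that
\begin{equation}\label{eq:lower}
\Rs\ge I(B;X+\xi/w)-n^{-c}.
\end{equation}
Choose $\delta=n^{-c}$ with $N_n((1+\varepsilon)\Omega)\le\delta^2$. Let $H_b=(1-\delta)G_b+\delta L$, where $L$ has density proportional to $(1+x^2)^{-3}$. Then $H_b\in\mathcal G$.

The Fourier transform of $G_b-G_{b'}$ vanishes on the band and has three bounded derivatives. Bounding KL divergence by $\chi^2$ divergence and using Plancherel's theorem,
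\begin{align*}
D(H_b*\phi_{1/u_j}\|H_{b'}*\phi_{1/u_j})&\le\frac C\delta\int(1+x^2)^3\{(G_b-G_{b'})*\phi_{1/u_j}\}^2dx\\
&\le C\delta^{-1}\Omega^6e^{-(1+\varepsilon)^2\Omega^2/u_j^2}.
\end{align*}
Summing over $j$ gives $I(B;\bm Y)\le C\Omega^6\delta$ under the priors $H_b$. Conditioning on the mixture component of $\gamma_i$ gives
\[
I(B;W_i)\ge(1-\delta)I(B;X+\xi/w)-h_2(\delta).
\]
Lemma~\ref{lem:red}(b) now gives \eqref{eq:lower}.

\medskip\noindent\textbf{Step 3: meeting the moment constraint.}
By \eqref{eq:cap}, choose a finite-valued $B$ and a variable $X$, with conditional characteristic functions agreeing for $|\omega|\le(1+2\varepsilon)\Omega$, such that
\[
I(B;X+\xi/w)\ge\Psi((1+2\varepsilon)\Omega/w)-1/n .
\]
Let $T=X+V/\Omega$, where $V$ is independent and has a fixed positive Schwartz density $k$ with spectrum in $[-\varepsilon,\varepsilon]$. Then $T$ is independent of $B$. So $I(B;X+\xi/w)\le\ex I_T$, where $I_t=I(B;X+\xi/w\mid T=t)$.

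Given $T=t$ and $B=b$, the law of $X$ is proportional to $k(\Omega(t-x))G_b(dx)$. The characteristic functions of these laws agree for $|\omega|\le(1+\varepsilon)\Omega$. It follows that $I_t\le C\log n$, and that $\mu_t=\ex\{(X-t)^4\mid T=t,B=b\}$ does not depend on $b$. Also $\ex\mu_T=\ex V^4/\Omega^4=O(\log^{-2}n)$.

By Markov's inequality, the values of $T$ with $\mu_T>M/2$ contribute $O(1/\log n)$ to $\ex I_T$. So some $t$ has $\mu_t\le M/2$ and $I_t\ge\ex I_T-O(1/\log n)$. Applying \eqref{eq:lower} to $X-t$ given $T=t$, we obtain
\[
\Rs\ge\Psi((1+2\varepsilon)\Omega/w)-o(1).
\]

\medskip\noindent\textbf{Step 4: conclusion.}
We have $w_i/v_n\to1$ uniformly in $i$, and $\Psi$ is Lipschitz in $\log s$. Letting $\varepsilon\to0$ in Steps 1 and 3 gives $\Rs=\Psi(\Omega/v_n)+o(1)$. The consistency criterion, part (ii) and the claims about $\pF$ follow from Theorem~\ref{thm:psi} and Lemma~\ref{lem:fejer}.

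In case (i), $\Omega^2/v_n^2=o(\log n)$, so the terms $n^{-c}$ are negligible. The upper bound follows from \eqref{eq:upper} and Theorem~\ref{thm:psi}(iii). For the lower bound take $\sqrt R=(1+\varepsilon)\Omega/w$. Translate the pair \eqref{eq:pair} by $-1$ and dilate it by the factor $R/\{(1+\varepsilon)\Omega\}\le R$. Its fourth moments are then $O(1/R)$, so Step 2 applies. By \eqref{eq:pairinfo}, $\Rs\ge R^{-C}e^{-\kappa R}-n^{-c}$. Let $\varepsilon\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:lattice}}
Write $f=\nu*\phi_s$ and $\theta=\theta_s$. Replacing $\nu$ by $(1-\varepsilon)\nu*\phi_\varepsilon+\varepsilon$ and passing to the limit, we may assume that $\nu$ has a smooth positive density. We may also assume that $f$ is not constant, since otherwise Jensen's inequality applies. Let $f^\flat$ and $\theta^\flat$ be the mean-zero primitives of $f-1$ and $\theta-1$.

We use three classical facts.
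\begin{enumerate}
\item Convolution with $\phi_s$ does not increase the number of sign changes of a function on a circle \citep{Pol,MSW}.
\item A nonzero continuous function on a circle that is orthogonal to the trigonometric polynomials of degree less than $m$ has at least $2m$ sign changes (the Sturm--Hurwitz theorem).
\item By Jacobi's product formula, $\theta$ is even and $\theta'<0$ on $(0,\pi)$. Hence $\theta^\flat$ is odd and is positive on $(0,\pi)$.
\end{enumerate}

\noindent\textbf{Step 1: comparison.}
For $\lambda\in[0,1]$ and $\tau\in\mathbb R$, put
\[
e=1+\lambda(f-1)-\theta(\cdot-\tau),\qquad e^\flat=\lambda f^\flat-\theta^\flat(\cdot-\tau).
\]
The function $e$ is the Gaussian smoothing of a positive density minus $m$ atoms. It is therefore real analytic and not identically zero. Approximating the atoms by narrow boxes and using Fact 1, we see that $e$ has at most $2m$ sign changes. This remains true after adding a small trigonometric polynomial of degree one in $x/m$, because the density stays positive. By Rolle's theorem, the same bound holds for $e^\flat$ and such perturbations of it. By Fact 2, both $e$ and $e^\flat$ have at least $2m$ sign changes.

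Suppose one of them had a multiple zero $x_0$. Add a small constant if the zero has even order, or a small multiple of $\sin((x-x_0)/m)$ if it has odd order. With the right sign this creates two more sign changes, which is impossible. So all zeros of $e$ and $e^\flat$ are simple.

Since $\lambda$ and $\tau$ are arbitrary, the segment from the origin to $(f(x)-1,f'(x))$ never meets the closed curve $(\theta-1,\theta')$. Likewise the segment from the origin to $(f(x)-1,f^\flat(x))$ never meets the curve $(\theta-1,\theta^\flat)$. By Fact 3, each curve consists of a graph and its reflection in the first axis, and surrounds the origin. We conclude that
\begin{equation}\label{eq:comp}
\min\theta<f<\max\theta,\qquad|f'(x)|<|\theta'(y)|\ \text{ if }f(x)=\theta(y),\qquad\Big|\int_I(f-1)\Big|\le A_1 .
\end{equation}
Here $I$ is any interval, $A_t=\int_{-\pi}^\pi(\theta-t)_+$, and we used $A_1=2\max\theta^\flat$.

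\medskip\noindent\textbf{Step 2: one excursion.}
Let $x_t\in(0,\pi)$ solve $\theta(x_t)=t$. By \eqref{eq:comp}, the map $x\mapsto x_{f(x)}$ is $1$-Lipschitz. Let $t\ge1$, and let $I$ be a component of $\{f>t\}$. We claim that $\int_I(f-t)\le A_t$.

Suppose $|I|\le2x_t$. At points of $I$ at distance $y$ from its boundary we have $f\le\theta(x_t-y)$, and the claim follows by integration.

Suppose $|I|>2x_t$. Extend $I$ by $x_1-x_t$ at each end. At distance $y\le x_1-x_t$ beyond an endpoint we have $f\ge\theta(x_t+y)$. So \eqref{eq:comp} gives
\[
\int_I(f-t)+(t-1)|I|+2\int_{x_t}^{x_1}(\theta-1)\le A_1=A_t+2x_t(t-1)+2\int_{x_t}^{x_1}(\theta-1),
\]
and the claim follows again.

\medskip\noindent\textbf{Step 3: all excursions.}
Let $\Gamma(t)=\int_{\mathbb T}(f-t)_+-mA_t$. This function is $C^1$ and vanishes outside $(\min\theta,\max\theta)$. If $\Gamma(t)>0$ and $t\ge1$, then by Step 2 the set $\{f>t\}$ has more than $m$ components.

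As $f$ and $\theta$ have equal means, $\Gamma(t)$ also equals $\int_{\mathbb T}(t-f)_+-\int_{\mathbb T}(t-\theta)_+$. The pair $2-f$, $2-\theta(\pi+\cdot)$ satisfies \eqref{eq:comp} as well. So if $\Gamma(t)>0$ and $t\le1$, then $\{f<t\}$ has more than $m$ components.

In both cases, unless $t$ is one of the finitely many critical values of $f$, the equation $f=t$ has more than $2m$ solutions. Then, by \eqref{eq:comp},
\[
\Gamma''(t)=\sum_{x:f(x)=t}\frac1{|f'(x)|}-\frac{2m}{|\theta'(x_t)|}>0 .
\]
So $\Gamma$ is convex on each component of $\{\Gamma>0\}$ and vanishes at its endpoints. No such component can exist, and hence $\Gamma\le0$. Together with the equality of the means, this gives the inequality for every convex $\Phi$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}
By assumption, $\Omega/w_i\ge s_0$ for some $s_0>0$. Let $\Phi(t)=t\log t-t+1$.

\medskip\noindent\textbf{Step 1: flat measures on the line.}
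Call $\nu\ge0$ \emph{flat} if $\int h\,d\nu=\int h$ for every continuous $h(y)=O(y^{-2})$ with spectrum in $[-1,1]$. Taking translates of $F$ for $h$ shows that the $\nu$-mass of every unit interval is at most an absolute constant. Fix $s$ and put
\[
\psi_L=\sup_{\nu\text{ flat}}\frac1L\int_0^L\Phi(\nu*\phi_s).
\]
We claim that $\liminf_{L\to\infty}\psi_L\le\psi(s)$.

Let $L=2\pi m/(1-\varepsilon)$ and $b=\mathbf 1_{[0,L]}*k$, where $k$ is a Schwartz density with spectrum in $[-\varepsilon,\varepsilon]$. Let $\nu^\circ$ be the $L$-periodization of $b\nu$. For $|j|<m$, flatness gives
\[
\int b(y)e^{2\pi\ii jy/L}\nu(dy)=\int b(y)e^{2\pi\ii jy/L}dy=L\,\mathbf 1\{j=0\}.
\]
After rescaling, Proposition~\ref{prop:lattice} shows that $\nu^\circ*\phi_s\le\max\theta_{(1-\varepsilon)s}$ and that $L^{-1}\int_0^L\Phi(\nu^\circ*\phi_s)\le\psi((1-\varepsilon)s)$. With $\tilde b=\mathbf 1_{[0,L]}*\phi_s$,
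\[
\int_0^L|\nu^\circ*\phi_s-\nu*\phi_s|\le\int\{(1-b)\tilde b+b(1-\tilde b)\}\,d\nu=O(1)
\]
uniformly in $L$ and $\nu$, because the integrand decays rapidly away from $\{0,L\}$. Since $\Phi$ is uniformly continuous on bounded sets, the claim follows on letting $m\to\infty$ and then $\varepsilon\to0$.

\medskip\noindent\textbf{Step 2: the upper bound.}
By Lemma~\ref{lem:fejer}, it suffices to show that for every fixed $s$ and every sequence $G_n\in\mathcal N_n$,
\begin{equation}\label{eq:J}
\limsup_nJ_n(G_n,s)\le\psi(s).
\end{equation}
Indeed, $J_n$ is monotone in $s$ and $\psi$ is continuous with limit $0$ at infinity. So \eqref{eq:J} then holds uniformly over $s\ge s_0/2$.

Pinsker's inequality gives $e^{-\omega^2/u_j^2}|\chi_{G_n}(\omega)-\chi_{g_0}(\omega)|^2\le2D(G_n*\phi_{1/u_j}\|g_0*\phi_{1/u_j})$. Summing over $j$ and using \eqref{eq:N}, we get $|\chi_{G_n}-\chi_{g_0}|\le e^{-c\Omega}$ on $[-\omega_n,\omega_n]$.

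For $x\in\mathbb R$, define the magnified measure $\nu_{n,x}$ by $\int h\,d\nu_{n,x}=\omega_n\int h(\omega_n(\gamma-x))G_n(d\gamma)$. If $h$ is continuous and integrable with spectrum in $[-1,1]$, then
\[
\int h\,d\nu_{n,x}=\int h(y)g_0(x+y/\omega_n)\,dy+o(1)\|h\|_1\longrightarrow g_0(x)\int h .
\]
Using translates of $F$ again, the $\nu_{n,x}$-masses of unit intervals are uniformly bounded. So every subsequence has a further subsequence that converges, against all continuous $O(y^{-2})$ functions, to $g_0(x)\nu$ with $\nu$ flat.

Let $p_n=G_n*\phi_{s/\omega_n}$, $q_n=p_n*F_{\omega_n}$ and $\ell_n=q_n\Phi(p_n/q_n)$. Then $J_n(G_n,s)=\int\ell_n$, and $0\le\ell_n\le Cq_n$ by \eqref{eq:ratio}. Let $\bar\ell_n(x)$ and $\bar q_n(x)$ be the averages over $[x,x+L/\omega_n]$.

Uniformly for $y\in[0,L]$, we have $q_n(x+y/\omega_n)\to g_0(x)$. Along the subsequences above, $p_n(x+y/\omega_n)\to g_0(x)\,\nu*\phi_s(y)$. Hence $\limsup_n\bar\ell_n(x)\le g_0(x)\psi_L$ for every $x$. Apply Fatou's lemma to $C\bar q_n-\bar\ell_n\ge0$, noting that $\int\bar q_n=\int g_0=1$. This gives $\limsup_nJ_n(G_n,s)\le\psi_L$, and Step 1 proves \eqref{eq:J}.

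\medskip\noindent\textbf{Step 3: the lower bound.}
Choose $\tau$ so large that $u^2+\tau^{-2}\le(1+\varepsilon)^2u^2$ for all $u\ge u_*$. By A4, $g_0\ge c\phi_\tau$. There is an integrable $b\ge0$, with spectrum in some interval $[-K,K]$, such that
\[
g_1:=b\phi_\tau\le g_0,\qquad\int g_1\ge1-\varepsilon .
\]
To obtain it, take a continuous, compactly supported truncation of $(1-\varepsilon/3)g_0/\phi_\tau$ and convolve it with $F_K$. The convolutions converge uniformly as $K\to\infty$, and $g_0/\phi_\tau\ge c$.

Put $a=(1+3\varepsilon)\Omega$. For $t\in[0,2\pi)$, move $g_1$ onto a lattice:
\[
G_t\propto g_0-g_1+g_1\Lambda_t,\qquad\Lambda_t=\frac{2\pi}a\sum_{j\in\mathbb Z}\delta_{(t+2\pi j)/a}=\sum_{l\in\mathbb Z}e^{\ii l(a\gamma-t)} .
\]
By Poisson summation,
\[
(g_1\Lambda_t-g_1)*\phi_{1/u_j}(z)=(\phi_\tau*\phi_{1/u_j})(z)\sum_{l\ne0}\ex\{b(X)e^{\ii l(aX-t)}\},
\]
where $X$ is normal with variance $(u_j^2+\tau^{-2})^{-1}$ and a mean depending on $z$. By Fourier inversion of $b$, the $l$th term has modulus at most $C\exp\{-(|l|a-K)^2/(2(u_j^2+\tau^{-2}))\}$. So the sum is $O(e_j)$, where $e_j=\exp\{-(1+\varepsilon)^2\Omega^2/(2u_j^2)\}$.

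Integrating in $z$ shows that the normalizing constant of $G_t$ is $1+O(e_j)$ for every $j$. As $g_0\ge c\phi_\tau$, the likelihood ratio of $Z_j$ under $G_t$ and $g_0$ is $1+O(e_j)$, uniformly in $z$ and $t$. Hence
\[
\sup_tD(P_{G_t}\|P_{g_0})\le C\sum_je_j^2=CN_n((1+\varepsilon)\Omega)\to0 .
\]
By convergence of Riemann sums, the fourth moment of $G_t$ tends to that of $g_0$, uniformly in $t$. Thus $G_t\in\mathcal N_n$, and $I(B;\bm Y)\to0$ when $B$ is uniform on $[0,2\pi)$.

Let $s=a/w_i\ge s_0$. For each value of $W_i$, the function $t\mapsto\theta_s(aW_i-t)$ is a density with respect to the law of $B$. Therefore
\[
I(B;W_i)\ge\ex\log\theta_s(aW_i-B).
\]
With probability at least $1-\varepsilon-o(1)$, $\gamma_i$ comes from the lattice component. In that case $aW_i-B$ is distributed as $s\xi$ modulo $2\pi$, and the conditional expectation is $\psi(s)$. Also $|\log\theta_s|\le C_1$ for all $s\ge s_0$, with $C_1$ independent of $\varepsilon$. So
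\[
I(B;W_i)\ge\psi\big((1+3\varepsilon)\Omega/w_i\big)-2C_1\varepsilon-o(1),
\]
uniformly in $i$. The function $\psi$ is uniformly continuous in $\log s$ on $[s_0,\infty)$. Lemma~\ref{lem:red}(b) and $\varepsilon\to0$ finish the proof. \qed

\end{document}
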